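# Optimal Affine-Invariant Sliced-Wasserstein on Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Remixing M/EEG sensors changes covariance matrices by a congruence, which preserves the Affine-Invariant distance $d_{AI}$. The Sliced-Wasserstein discrepancies proposed for these matrices lose this invariance, even the one built from $d_{AI}$. We ask how much of $d_{AI}$ a sliced discrepancy can retain if it must be exactly invariant. We prove that the invariant Hilbertian distances bounded by $d_{AI}$ have a greatest element, which dominates all the others at every pair of matrices. For matrices of size $d\ge3$, it combines the log-determinant with the Hellinger distance between angular central Gaussians. We then construct an invariant Sliced-Wasserstein distance that attains this bound on Dirac masses. In particular, the best possible diameter at fixed determinant is exactly $4\sqrt{1+2/d}$. The main step is a sharp pointwise inequality for all positive definite spherical functions of $GL_d(\mathbb R)$.

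## 1. Introduction

M/EEG recordings are linear mixtures of unobserved sources. An invertible change $g$ of the mixture sends a covariance matrix $M$ to $g\cdot M=gMg^T$. This is a main reason for comparing symmetric positive definite (SPD) matrices with $d_{AI}$, which does not depend on $g$ (Sabbagh et al., 2019).

Bonet et al. (2023) introduced two sliced discrepancies between distributions of SPD matrices, later placed in a general framework by Bonet et al. (2024). SPDSW uses Log-Euclidean projections, and HSPDSW uses Busemann functions of $d_{AI}$. Both are Hilbertian, so they define kernels, and both lie below the Wasserstein distance. Both also single out the identity matrix, and for $d\ge 3$ neither is invariant under congruence (Section 3). This suggests the following question: *how large can an exactly invariant sliced discrepancy be while staying below the Wasserstein distance?* Maximizing a sliced cost under a Wasserstein bound is also the idea of arXiv:2612.38371. The constraint of interest here is invariance.

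On Dirac masses, the question concerns invariant Hilbertian distances. The closest earlier work is that of Faraut & Harzallah (1974). They gave an integral representation of such distances, and showed that they are bounded when the group has Kazhdan's property (T), as $SL_d(\mathbb R)$ does for $d\ge3$. Quantitative forms of property (T) provide spectral gaps and upper bounds on matrix coefficients (Bekka & Mayer, 2000; Shalom, 2000; Oh, 2002). Invariant kernels are constructed or characterized by Sra (2016), Da Costa et al. (2023) and Azangulov et al. (2024). To our knowledge, the largest possible distance between two given matrices has not been determined. It requires sharp *lower* bounds on matrix coefficients, and there is no evident reason for one distance to be best at all pairs.

**Contributions.**

- We show that there is a greatest invariant Hilbertian distance $D_*\le d_{AI}$, and give it in closed form for every $d\ge2$.
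- We deduce this from a sharp inequality: for $d\ge3$, one spherical function $\varphi$ maximizes the ratio of $|1-\varphi|$ to the Laplace eigenvalue, at every point, over the nontrivial spherical unitary dual of $SL_d(\mathbb R)$.
- We construct an invariant Sliced-Wasserstein distance, AISW, that equals $D_*$ on Dirac masses.
- We find the exact level at which invariant sliced discrepancies saturate. It stays bounded as $d$ grows.

## 2. Affine-Invariant Sliced-Wasserstein on SPD matrices

This section contains the constructions and the main statements. Proofs are in Appendix A.

### 2.1. Sliced discrepancies

Let $d\ge2$ and $\mathcal S=S_d^{++}(\mathbb R)$. For $X,Y\in\mathcal S$, let $e^{x_1},\dots,e^{x_d}$ be the eigenvalues of $X^{-1}Y$, so that $d_{AI}(X,Y)^2=\sum_jx_j^2$. Write $\mathcal P_2(\mathcal S)$ for the probability measures with a finite second moment for $d_{AI}$.

A jointly measurable family of maps $t^\omega:\mathcal S\to\mathbb R$ and a $\sigma$-finite measure $\pi$ define a *sliced discrepancy*
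$$S(\mu,\nu)^2=\int W_2^2(t^\omega_\#\mu,t^\omega_\#\nu)\,\mathrm d\pi(\omega).$$
The maps may be nonlinear, as in Kolouri et al. (2019). When it is finite, $S(\delta_X,\delta_Y)=\|t^\cdot(X)-t^\cdot(Y)\|_{L^2(\pi)}$ is *Hilbertian*: it equals $\|F(X)-F(Y)\|$ for some map $F$ into a Hilbert space.

**Definition 2.1.** A pseudo-distance $D$ on $\mathcal S$ is *admissible* if it is Hilbertian, $D\le d_{AI}$, and $D(g\cdot X,g\cdot Y)=D(X,Y)$ for all $g\in GL_d(\mathbb R)$. A sliced discrepancy is *admissible* if its restriction to Dirac masses is.

Every invariant sliced discrepancy bounded by the 2-Wasserstein distance of $d_{AI}$ is admissible. The condition $D\le d_{AI}$ normalizes the Lipschitz constant.

### 2.2. Background on spherical functions

Write $[n]=(\frac{n-1}2,\frac{n-3}2,\dots,-\frac{n-1}2)\in\mathbb R^n$, with $[0]$ empty, and set $\rho=[d]$. Adding a scalar to a vector means adding it to each entry. The product $z\cdot z'=\sum_jz_jz'_j$ is bilinear.

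If $M=LL^T$ is the Cholesky factorization, let $\ell(M)=(\log L_{jj})_j$. For $z\in\mathbb C^d$, put
$$\varphi_z(M)=\int_{O(d)}e^{(z-\rho)\cdot\ell(P^TMP)}\,\mathrm dP,\qquad \Lambda(z)=\rho\cdot\rho-z\cdot z ,$$
where $\mathrm dP$ is the Haar probability measure. We call $z$ a *unitary parameter* if, up to permutation, it is a concatenation of blocks of the two types
$$[n]+\mathrm i\tau\qquad\text{and}\qquad([n]+\alpha+\mathrm i\tau,\ [n]-\alpha+\mathrm i\tau),\qquad \tau\in\mathbb R,\quad 0<\alpha<\tfrac12 .$$
The values of $n,\tau,\alpha$ may vary between blocks. We use three published results.

**(H1)** The spherical functions of $\mathcal S=GL_d(\mathbb R)/O(d)$ are the $\varphi_z$. They are symmetric in $z$, and $\Delta\varphi_z=-\frac14\Lambda(z)\varphi_z$ for the Laplacian of $d_{AI}$ (Harish-Chandra; see Helgason, 1984, Ch. IV).

**(H2)** If $K$ is a continuous invariant positive definite kernel with $K(I,I)=1$, then $K(I,\cdot)$ is a probability mixture of positive definite spherical functions (Bochner–Godement; see Wolf, 2007, Ch. 9).

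**(H3)** The function $\varphi_z$ is positive definite if and only if $z$ is a unitary parameter. This is the spherical case of the classification of Vogan (1986). In the form given by Badulescu & Renard (2010, Theorem 1.1), the two types of blocks are the characters $|\det|^{\mathrm i\tau}$ and their complementary series. The other factors listed there have no nonzero vector fixed by the orthogonal group.

### 2.3. Construction of $D_*$ and AISW

Let $\lambda$ be the uniform probability measure on $S^{d-1}$, and set
$$f_M(w)=\frac{(\det M)^{1/4}}{(w^TMw)^{d/4}},\qquad \beta(X,Y)=\int f_Xf_Y\,\mathrm d\lambda .$$
The function $f_M^2$ is the angular central Gaussian density (Tyler, 1987), that is, the density of the direction of an $\mathcal N(0,M^{-1})$ vector. Thus $1-\beta$ is a squared Hellinger distance.

**Definition 2.2.** For $X,Y\in\mathcal S$, let
$$D_*(X,Y)^2=\frac1d\Big(\log\frac{\det Y}{\det X}\Big)^2+\begin{cases}16\big(1+\frac2d\big)\big(1-\beta(X,Y)\big)&\text{if }d\ge3,\\[2pt]16\log\cosh\frac{x_1-x_2}4&\text{if }d=2.\end{cases}$$

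The kernel appearing for $d=2$ is classical (Faraut & Harzallah, 1974).

**Proposition 2.3.** *$D_*$ is an admissible distance. Moreover, with $\mathrm B$ the Beta function,*
$$\beta(X,Y)=\frac1{\mathrm B(\frac d4,\frac d4)}\int_{\mathbb R}\ \prod_{j=1}^d\Big(2\cosh\frac{x_j+u}2\Big)^{-1/2}\mathrm du. \tag{1}$$

Let $F$ be a feature map for $D_*$ into a real separable Hilbert space $\mathcal H$, with $F(I)=0$. We slice $\mathcal H$ along Gaussian directions, as Nadjahi et al. (2021) do in $\mathbb R^d$. Let $\xi$ be an isonormal Gaussian process on $\mathcal H$, and put $t^\xi(M)=\xi(F(M))$. The increments of $t^\xi$ have variance $D_*^2\le d_{AI}^2$, so Kolmogorov's criterion gives a continuous version, which we use.

**Definition 2.4.** For $\mu,\nu\in\mathcal P_2(\mathcal S)$, let
$$\mathrm{AISW}(\mu,\nu)^2=\mathbb E\,W_2^2(t^\xi_\#\mu,t^\xi_\#\nu).$$

### 2.4. Properties of $D_*$ and AISW

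**Optimality.** Let $z_*=(0,[d-1])$. Since $z_*-\rho=\frac12(1,\dots,1)-\frac d2e_1$, we have
$$\varphi_{z_*}=\beta(I,\cdot),\qquad\Lambda(z_*)=\frac{d(d-1)}4 .$$
For $d\ge3$, set $Q(M)=(1-\varphi_{z_*}(M))/\Lambda(z_*)$. For $d=2$, set $Q(M)=\log\cosh\frac{x_1-x_2}4$, where $e^{x_1},e^{x_2}$ are the eigenvalues of $M$. With $N=\frac{(d-1)(d+2)}2$, both cases read
$$D_*(I,M)^2=\tfrac1d(\log\det M)^2+8N\,Q(M).\tag{2}$$

**Theorem 2.5.** *For every unitary parameter $z$ with $\sum_jz_j=0$ and every $M\in\mathcal S$,*
$$|1-\varphi_z(M)|\le\Lambda(z)\,Q(M).$$

For $d\ge3$, equality holds at $z=z_*$ for all $M$. For every $z$, the two sides agree to second order at $M=I$, so the proof cannot lose any constant. McSwiggen & Novak (2022) showed that $\varphi_z(M)$ is monotone in real $z$ for the majorization order, and we reuse their convexity argument. That result does not control the ratio above, since $1-\varphi_z$ and $\Lambda(z)$ vary in the same direction.

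**Theorem 2.6.** *Every admissible pseudo-distance satisfies $D(X,Y)\le D_*(X,Y)$ for all $X,Y\in\mathcal S$.*

**Metric properties.** Let $W_*$ be the 2-Wasserstein distance with ground distance $D_*$. It is at most the 2-Wasserstein distance of $d_{AI}$.

**Theorem 2.7.** *AISW is a finite Hilbertian distance on $\mathcal P_2(\mathcal S)$, invariant under $GL_d(\mathbb R)$, and admissible. Every admissible sliced discrepancy $S$ satisfies*
$$S(\mu,\nu)\le W_*(\mu,\nu),\qquad S(\delta_X,\nu)\le \mathrm{AISW}(\delta_X,\nu)=W_*(\delta_X,\nu).$$

**Computation.** On $n$ samples, one slice of AISW is a Gaussian vector whose covariance is determined by the values of $D_*$. For $d\ge3$, each value needs one eigendecomposition and the scalar integral (1). Factoring the covariance costs $O(n^3)$.

For $d\ge3$, a cheaper variant slices by the spatial filters $f^w:M\mapsto f_M(w)$:
$$\tfrac1dW_2^2\big((\log\det)_\#\mu,(\log\det)_\#\nu\big)+8\big(1+\tfrac2d\big)\int W_2^2(f^w_\#\mu,f^w_\#\nu)\,\mathrm d\lambda(w).$$
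This quantity equals $D_*^2$ on Dirac masses, and it is invariant by (3) below. With $L$ filters, its Monte-Carlo estimate costs $O(nd^3+Ln(d^2+\log n))$. We claim neither that it separates all measures nor that this estimate has small variance.

## 3. From Invariance to Saturation

For $d=2$, the distance $D_*$ is unbounded at fixed determinant. From $d=3$ on, it follows $d_{AI}$ at small scales and then levels off.

**Corollary 3.1.** *Let $d\ge3$. The supremum of $S(\mu,\nu)$, over admissible sliced discrepancies $S$ and measures $\mu,\nu$ supported on $\{\det M=1\}$, is exactly*
$$4\sqrt{1+2/d}.$$
*Moreover, on all of $\mathcal S$,*
$$16\Big(1-\big(1+\tfrac18d_{AI}^2\big)^{-1/2}\Big)\le D_*^2\le d_{AI}^2 .$$

**Source powers.** Suppose the power of one of $d$ uncorrelated sources is multiplied by $e^u$ and that of another by $e^{-u}$. The covariance moves by $\sqrt2|u|$ in $d_{AI}$. For the $53\times53$ matrices of Bonet et al. (2023), every admissible discrepancy reports less than $4.08$, whatever $u$ is.

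**Existing discrepancies.** On Dirac masses, SPDSW and HSPDSW are Hilbertian and at most $d_{AI}$. Let $H\ne0$ be symmetric and traceless, and let $u>0$. The Log-Euclidean coordinate of $e^{uH}$ in direction $A$ is $u\operatorname{Tr}(AH)$. Its Busemann coordinate is at least $-u\operatorname{Tr}(AH)$, by convexity of Busemann functions. The law of $A$ has full support on the unit sphere, so both discrepancies between $\delta_I$ and $\delta_{e^{uH}}$ grow linearly in $u$. Hence neither is invariant for $d\ge3$.

**Kernels.** Theorem 2.6 does not involve slicing. Let $K$ be a real invariant positive definite kernel with unit diagonal and $K\ge1-d_{AI}^2/(2\sigma^2)$. Then $\sigma\sqrt{2-2K}$ is admissible, so the bound improves to $K\ge1-D_*^2/(2\sigma^2)$.

## 4. Conclusion

Exact affine invariance is compatible with slicing, and $D_*$ gives its precise cost at each pair of matrices. We do not claim that AISW is the largest invariant sliced discrepancy when neither measure is a Dirac mass. That problem, and the optimal profile for orders other than 2, remain open here.

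## A. Proofs

### A.1. Proof of Proposition 2.3

Let $T_gw=g^Tw/|g^Tw|$. The Jacobian of $T_g$ on the sphere is $J_g(w)=|\det g|\,|g^Tw|^{-d}$, and
$$f_{g\cdot M}(w)=J_g(w)^{1/2}f_M(T_gw).\tag{3}$$
Hence $\beta$ and $D_*$ are invariant, and $\int f_M^2\,\mathrm d\lambda=1$.

To obtain (1), take $a=w^TXw$ and $b=w^TYw$ in
$$(ab)^{-d/4}=\mathrm B(\tfrac d4,\tfrac d4)^{-1}\int_0^\infty y^{d/4-1}(a+yb)^{-d/2}\,\mathrm dy .$$
Integrate over $w$, using $\int(a+yb)^{-d/2}\mathrm d\lambda=\det(X+yY)^{-1/2}$, and put $y=e^u$.

*Case $d\ge3$.* The map
$$F(M)=\Big(d^{-1/2}\log\det M,\ \sqrt{8(1+2/d)}\,(f_M-1)\Big)\in\mathbb R\oplus L^2(\lambda)$$
is a smooth injective feature map for $D_*$. Let $H$ be symmetric with traceless part $H_0$. The derivative of $f_M(w)$ at $I$ along $H$ is $-\frac d4w^TH_0w$, and $\int(w^TH_0w)^2\mathrm d\lambda=\frac{2\|H_0\|_F^2}{d(d+2)}$. Therefore
$$\|\mathrm dF_I(H)\|^2=\tfrac1d(\operatorname{Tr}H)^2+\|H_0\|_F^2=\|H\|_F^2 .$$
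By invariance, $F$ preserves the length of every smooth curve, so $D_*\le d_{AI}$.

*Case $d=2$.* Clearly $D_*$ vanishes only on the diagonal, and $\log\cosh y\le y^2/2$ gives $D_*\le d_{AI}$. We have $\Lambda(\alpha,-\alpha)=\frac12-2\alpha^2$. Differentiating the definition of $\varphi_{(\alpha,-\alpha)}$ at $\alpha=\frac12$ gives
$$\lim_{\alpha\uparrow1/2}\frac{1-\varphi_{(\alpha,-\alpha)}(M)}{\Lambda(\alpha,-\alpha)}=\frac12\int\log\frac{w^TMw}{\sqrt{\det M}}\,\mathrm d\lambda(w)=Q(M).\tag{4}$$
The last equality uses $\int\log(aw_1^2+bw_2^2)\,\mathrm d\lambda=2\log\frac{\sqrt a+\sqrt b}2$. By (H3), the invariant kernel associated with $Q$ is a pointwise limit of conditionally negative definite kernels. Schoenberg's theorem then shows that $D_*$ is Hilbertian. ∎

### A.2. Proof of Theorem 2.5

Fix $M$, and write $E(z)=\varphi_z(M)$ and $Q=Q(M)$. By definition,
$$E(z)=\int e^{z\cdot h}\,\mathrm d\kappa(h)$$
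for a finite positive measure $\kappa$ with compact support in $\mathbb R^d$, and $E(\rho)=1$. Since $E$ is symmetric, $\kappa$ is invariant under permutations of the coordinates.

We will merge the blocks of $z$ one step at a time until we reach $\rho$, and show that each step changes $E$ by at most $Q$ times the change of $\Lambda$.

Write $\zeta\prec\zeta'$ when the real vector $\zeta$ is a convex combination of permutations of $\zeta'$. This order is preserved by concatenation, and $(u,-u)\prec(u',-u')$ when $|u|\le|u'|$. A convex symmetric function is nondecreasing for $\prec$. In particular:

**(C)** If $\omega\ge0$ is continuous and depends only on $h_1,\dots,h_k$, then $\zeta\mapsto\int\omega\,e^{\zeta\cdot(h_{k+1},\dots,h_d)}\,\mathrm d\kappa$ is nondecreasing for $\prec$.

For $n,m\ge1$ with $k=n+m\le d$, define
$$z_{n,m}(\theta)=\big([n]+\tfrac mk\theta,\ [m]-\tfrac nk\theta\big).$$
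Both $z_{n,m}(k/2)$ and $z_{n,m}(-k/2)$ are permutations of $[k]$. It follows that
$$\delta_{n,m}(\theta):=[k]\cdot[k]-z_{n,m}(\theta)\cdot z_{n,m}(\theta)=\tfrac{nm}k\big(\tfrac{k^2}4-\theta^2\big),$$
and that $z_{n,m}(\theta)\prec[k]$ for real $|\theta|\le k/2$. By iteration,
$$\operatorname{Re}\zeta\prec[p]\quad\text{for every unitary parameter }\zeta\in\mathbb C^p.\tag{5}$$
For real $|\theta|<k/2$, put
$$U_{n,m}(\theta)=\frac{E([k],[d-k])-E(z_{n,m}(\theta),[d-k])}{\delta_{n,m}(\theta)} .$$

The first lemma removes all imaginary parts.

**Lemma A.1.** *The function $U_{n,n}$ is even and nondecreasing on $[0,n)$. If $|\operatorname{Re}\theta|<k/2$, $\tau\in\mathbb R$ and $\operatorname{Re}\zeta\prec[d-k]$, then*
$$\big|E([k]+\mathrm i\tau,\zeta)-E(z_{n,m}(\theta)+\mathrm i\tau,\zeta)\big|\le|\delta_{n,m}(\theta)|\;U_{n,m}(\operatorname{Re}\theta).$$

*Proof.* Let $c=k/2$, and set
$$V=\tfrac mk\sum_{j\le n}h_j-\tfrac nk\sum_{n<j\le k}h_j,\qquad\Omega=e^{(z_{n,m}(0)+\mathrm i\tau,\ \zeta)\cdot h}.$$
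Then $E(z_{n,m}(\theta)+\mathrm i\tau,\zeta)=\int\Omega e^{\theta V}\mathrm d\kappa$. At both $\theta=c$ and $\theta=-c$, this equals $E([k]+\mathrm i\tau,\zeta)$. Hence the difference to be bounded is
$$\int\Omega\,\Big(\cosh cV+\frac\theta c\sinh cV-e^{\theta V}\Big)\,\mathrm d\kappa .$$
As a function $y$ of $V$, the bracket solves $y''-c^2y=(c^2-\theta^2)e^{\theta V}$ with $y(0)=y'(0)=0$. It therefore equals $(c^2-\theta^2)G_\theta(V)$, where
$$G_\theta(V)=\int_0^1\frac{V\sinh(c(1-v)V)}c\;e^{\theta vV}\,\mathrm dv .$$
So the difference is $\delta_{n,m}(\theta)\frac k{nm}\int\Omega\,G_\theta(V)\,\mathrm d\kappa$.

The fraction in $G_\theta$ is nonnegative, so $|G_\theta|\le G_{\operatorname{Re}\theta}$. Take absolute values, and use (C) to replace $\operatorname{Re}\zeta$ by $[d-k]$. This proves the inequality. The same formula shows that $U_{n,m}$ is convex. Finally, $U_{n,n}$ is even because $E$ is symmetric. ∎

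**Lemma A.2.** *For integers $1\le J\le s$, let $v_j=\frac{J+s}2-j+\frac14$ for $1\le j\le J$. For fixed integers $i,q\ge1$, the ratio*
$$R(J,s)=\sum_{j=i}^Jv_j^q\Big/\sum_{j=1}^Jv_j$$
*is nondecreasing in each of $J$ and $s$ on this range.*

*Proof.* We may assume $i\le J$. The $v_j$ are positive and decreasing. Their mean is $\bar v=\frac s2-\frac14$, and $v_j<2\bar v$.

Treat $s$ as a real variable. The derivative of $R$ has the sign of $\sum_{j\ge i}v_j^{q-1}(q\bar v-v_j)$. For $q\ge2$, each term is positive. For $q=1$, the sum is nonnegative, because the last terms of a decreasing sequence have mean at most $\bar v$.

Now let $J+1\le s$ and replace $J$ by $J+1$. The new points $v'_1,\dots,v'_{J+1}$ have the same mean $\bar v$, and $v_j=\frac12(v'_j+v'_{j+1})$. Let $\Sigma=\sum_{j=i}^Jv_j^q$. By convexity,
$$\sum_{j=i}^{J+1}(v'_j)^q\ge\Sigma+\frac{(v'_i)^q+(v'_{J+1})^q}2\ge\Sigma+\frac{\Sigma}{J-i+1}\ge\frac{J+1}J\,\Sigma .$$
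The middle inequality holds because $v_i,\dots,v_J$ lie in $[v'_{J+1},v'_i]$, symmetrically about its midpoint. Divide by $(J+1)\bar v$. ∎

For $1\le J\le k/2$, let $[k]_J$ be obtained from $[k]$ by moving its $J$ largest and $J$ smallest entries towards $0$ by $\frac12$. Note that $[k]_{\lfloor k/2\rfloor}$ is a permutation of $(0,[k-1])$.

**Lemma A.3.** *Let $3\le k\le d$, $1\le J\le k/2$, $k-J\le\lceil d/2\rceil$ and $\zeta\prec[d-k]$. Then*
$$E([k],\zeta)-E([k]_J,\zeta)\le Q\,\big(\|[k]\|^2-\|[k]_J\|^2\big).$$

*Proof.* Let $r=\lfloor d/2\rfloor$. If $k=d$, then $J=r$, and equality holds by the definition of $Q$. Assume $p=d-k\ge1$.

*Step 1: moving one pair.* Let $T=h_1-h_2$ and $\eta\in\mathbb R^{d-2}$. By symmetry of $\kappa$,
$$E(u,-u,\eta)=\int\cosh(uT)\,e^{\eta\cdot(h_3,\dots,h_d)}\,\mathrm d\kappa .\tag{6}$$
When $u$ goes from $v+\frac14$ to $v-\frac14$, this decreases by
$$\sum_{q\text{ odd}}a_q(\eta)\,v^q,\qquad a_q(\eta)=\frac2{q!}\int T^q\sinh(T/4)\,e^{\eta\cdot(h_3,\dots,h_d)}\,\mathrm d\kappa ,$$
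and the squared norm of the parameter decreases by $2v$. Each $a_q$ is nonnegative, and nondecreasing for $\prec$ by (C).

*Step 2: the other entries.* For $j\le r$, let $\eta_j$ be $z_*$ with its $j$-th largest and $j$-th smallest entries, $\pm(\frac d2-j)$, deleted. Then $\eta_1\prec\dots\prec\eta_r$. Define $[k]^{(j)}$ from $[k]$ in the same way. We claim that
$$([k]^{(j)},[p])\prec\eta_j\qquad\text{for }j\le k/2.\tag{7}$$
Both vectors are symmetric about $0$, so it suffices to compare the sums of their $i$ largest entries for $i\le r-1$. For $\eta_j$, this sum is
$$\tfrac12i(d-1-i)-(i-j+1)_+ ,$$
and it is nondecreasing in $i$ on this range. We may therefore discard zero entries on the left of (7). The sum there then uses $i_1\le\lfloor k/2\rfloor-1$ entries of $[k]^{(j)}$ and $i_2\le\lfloor p/2\rfloor$ entries of $[p]$, with $i=i_1+i_2$. It equals
$$\tfrac12i_1(k-i_1)+\tfrac12i_2(p-i_2)-(i_1-j+1)_+ .$$
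The two positive parts differ by at most $i_2$. So the first sum exceeds the second by at least
$$\tfrac12\big(i_1(p-i_2-1)+i_2(k-i_1-3)\big).$$
This is nonnegative, because $p-i_2\ge1$ and $k-i_1\ge\lceil k/2\rceil+1\ge3$. This proves (7).

*Step 3: comparison.* Pass from $([k],\zeta)$ to $([k]_J,\zeta)$ one pair at a time. When the $j$-th pair moves, the other entries are $\prec\eta_j$, by (7). Likewise, pass from $\rho$ to $[d]_r$, which is a permutation of $z_*$. When the $j$-th pair moves, the other entries are now $\succ\eta_j$. With $v_j=\frac k2-j+\frac14$ and $\tilde v_j=\frac d2-j+\frac14$, Step 1 gives
$$\frac{E([k],\zeta)-E([k]_J,\zeta)}{\|[k]\|^2-\|[k]_J\|^2}\le\sum_{q\text{ odd}}\frac{\sum_{j\le J}a_q(\eta_j)v_j^q}{2\sum_{j\le J}v_j},\qquad \sum_{q\text{ odd}}\frac{\sum_{j\le r}a_q(\eta_j)\tilde v_j^q}{2\sum_{j\le r}\tilde v_j}\le Q .$$
For each $q$, the sequence $j\mapsto a_q(\eta_j)$ is nonnegative and nondecreasing. It is thus a nonnegative combination of the sequences $\mathbf 1_{j\ge i}$. For each $i$ and $q$, Lemma A.2 gives
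$$R(J,k-J)\le R(J,d-r)\le R(r,d-r).$$
Hence the first series is at most the second. ∎

**Lemma A.4.** *We have $U_{n,m}(0)\le Q$ whenever $n+m\le d$, and $U_{n,n}(\theta)\le Q$ whenever $2n\le d$ and $0\le\theta<1$.*

*Proof.* For $d=2$, this follows from (4) and the monotonicity of $U_{1,1}$. Let $d\ge3$ and $k=n+m$.

*Case 1: $k=2c\ge4$.* For an integer $0\le\theta<c$, the vector $z_{c,c}(\theta)$ is a permutation of $([c+\theta],[c-\theta])$. Hence $U_{n,m}(0)=U_{c,c}(|n-m|/2)$. By monotonicity and $c-1\ge1$, every quantity to be bounded is at most $U_{c,c}(c-1)=U_{k-1,1}(0)$. This is at most $Q$, by Lemma A.3 with $J=c$.

*Case 2: $k$ odd.* We may assume $n>m$. For $b=1,\dots,m$, put $a=k-b$ and $J=\frac{a-b+1}2$. The entries of $[a+1]$ that do not move in $[a+1]_J$ form $[b]$. The moved entries, together with $[b-1]$, form $[a]$. So $([a+1]_J,[b-1])$ is a permutation of $([a],[b])$.

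We have $3\le a+1\le d$ and $a+1-J=\frac{k+1}2\le\lceil d/2\rceil$. Also $([b-1],[d-k])\prec[d-a-1]$ by (5). Lemma A.3 therefore applies to each step
$$([a+1],[b-1],[d-k])\longrightarrow([a],[b],[d-k]).$$
Summing over $b$ gives $U_{n,m}(0)\le Q$.

*Case 3: $k=2$.* By (6), $E(u,-u,[d-2])=\sum_{q\ge0}b_qu^{2q}$ with all $b_q\ge0$. The mean value theorem in the variable $u^2$ gives
$$U_{1,1}(\theta)\le\tfrac12\sum_{q\ge1}b_q\,q\,4^{1-q}.$$
Pass from $\rho$ to $[d]_r$, where $r=\lfloor d/2\rfloor$, by moving the pairs $\pm u_j$, $u_j=\frac{d+1}2-j$, in the order $j=1,\dots,r$. At each step the other entries are $\succ[d-2]$, because $u_i-\frac12\ge u_{i+1}$. By (C),
$$Q\ge\frac1{2S_1}\sum_{q\ge1}b_qS_q,\qquad S_q=\sum_{j\le r}\big(u_j^{2q}-(u_j-\tfrac12)^{2q}\big),\qquad S_1=\tfrac{d(d-1)}8\ge\tfrac34 .$$
It remains to check that $S_q\ge q4^{1-q}S_1$. This is an equality for $q=1$. For $q\ge2$, each term with $u_j\ge1$ is at least its value at $q=1$. The only other possible term has $u_j=\frac12$, and it contributes $\frac14$ to $S_1$. Thus $S_q\ge S_1-\frac14\ge\frac12S_1\ge q4^{1-q}S_1$. ∎

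*End of the proof of Theorem 2.5.* Let $z$ be a unitary parameter with sum zero, and repeat the following operation.

- If $z$ has a block of the second type, write it as $z_{n,n}(\theta)+\mathrm i\tau$ with $\theta=2\alpha\in(0,1)$, and replace it by $[2n]+\mathrm i\tau$.
- Otherwise, if $z$ has two blocks $[n]+\mathrm i\tau_1$ and $[m]+\mathrm i\tau_2$, write them together as $z_{n,m}(\theta)+\mathrm i\tau$, with $\theta=\mathrm i(\tau_1-\tau_2)$ and $\tau=\frac{n\tau_1+m\tau_2}{n+m}$. Replace them by $[n+m]+\mathrm i\tau$.

The result $z'$ is again a unitary parameter with sum zero, and $\Lambda(z)-\Lambda(z')=\delta_{n,m}(\theta)>0$. By (5) and Lemmas A.1 and A.4,
$$|E(z')-E(z)|\le Q\,\big(\Lambda(z)-\Lambda(z')\big).$$
The process stops at a single block of the first type with sum zero, which is $\rho$. Since $E(\rho)=1$ and $\Lambda(\rho)=0$, summing these inequalities proves the theorem. ∎

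### A.3. Proof of Theorem 2.6

Let $D$ be admissible and $\varepsilon>0$. The kernel $e^{-\varepsilon D^2}$ is invariant and positive definite, and it is continuous since $D\le d_{AI}$. By (H2) and (H3),
$$e^{-\varepsilon D(I,M)^2}=\int(\det M)^{\mathrm i\tau}\varphi_z(M)\,\mathrm d\varpi(\tau,z),$$
where $\varpi$ is a probability measure, $\tau$ is real, and $z$ is a unitary parameter with sum zero. Write $\varphi$ for the integrand. For every symmetric $H$ with $\|H\|_F=1$ and every $u\neq0$,
$$\int\frac{1-\operatorname{Re}\varphi(e^{uH})}{u^2}\,\mathrm d\varpi\le\varepsilon ,\tag{8}$$
and the integrand is nonnegative.

When $z$ has sum zero, $\varphi_z$ is invariant under scaling and under $O(d)$. So its gradient at $I$ vanishes. Its Hessian at $I$ vanishes in the scalar direction, and is a multiple of $\|H\|_F^2$ on the $N$-dimensional space of traceless symmetric matrices. By (H1), for traceless $H$ of unit norm,
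$$\varphi_z(e^{uH})=1-\frac{\Lambda(z)}{8N}u^2+o(u^2).$$
Apply Fatou's lemma to (8) as $u\to0$, first with such an $H$ and then with $H=I/\sqrt d$. This gives
$$\int\Lambda(z)\,\mathrm d\varpi\le8N\varepsilon,\qquad\int\tau^2\,\mathrm d\varpi\le\frac{2\varepsilon}d .$$
For any $M$, Theorem 2.5 gives
$$1-\operatorname{Re}\varphi(M)\le1-\cos(\tau\log\det M)+|1-\varphi_z(M)|\le\tfrac{\tau^2}2(\log\det M)^2+\Lambda(z)Q(M).$$
Integrating and using (2), we obtain $1-e^{-\varepsilon D(I,M)^2}\le\varepsilon D_*(I,M)^2$. Divide by $\varepsilon$ and let $\varepsilon\to0$. Invariance extends the bound to all pairs. ∎

### A.4. Proof of Theorem 2.7

Let $S$ be a sliced discrepancy with restriction $D$ to Dirac masses. Pushing a coupling $\gamma$ of $\mu$ and $\nu$ forward by each slice gives
$$S(\mu,\nu)^2\le\int D^2\,\mathrm d\gamma ,$$
with equality when $\mu$ is a Dirac mass. For AISW we have $D=D_*$, so AISW is finite and admissible. Together with Theorem 2.6, this proves the relations displayed in the statement.

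As in Bonet et al. (2023), send $\mu$ to the quantile function of $t^\xi_\#\mu$, viewed as a square-integrable function of the level and of $\xi$. This is a feature map for AISW, which is therefore a Hilbertian pseudo-distance.

For $g\in GL_d(\mathbb R)$, the process $M\mapsto t^\xi(g\cdot M)-t^\xi(g\cdot I)$ is continuous, centered and Gaussian. It vanishes at $I$ and has the same increment variances as $t^\xi$, so it has the same law. On $\mathbb R$, the distance $W_2$ is unchanged when both measures are translated together. Hence AISW is invariant.

Finally, suppose $\mathrm{AISW}(\mu,\nu)=0$. Then $\int e^{\mathrm it^\xi}\,\mathrm d(\mu-\nu)=0$ almost surely. Multiply by $e^{\xi(v)}$, for $v\in\mathcal H$, and take expectations:
$$\int e^{\mathrm i\langle v,F(M)\rangle}\,e^{-\|F(M)\|^2/2}\,\mathrm d(\mu-\nu)(M)=0 .$$
Finite Borel measures on $\mathcal H$ are determined by their characteristic functionals. So $e^{-\|F\|^2/2}\mu$ and $e^{-\|F\|^2/2}\nu$ have the same image under $F$. As $F$ is continuous and injective, these two measures agree on compact sets. Hence $\mu=\nu$. ∎

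### A.5. Proof of Corollary 3.1

On $\{\det M=1\}$ we have $D_*^2<16(1+2/d)$, since $\beta>0$. Theorem 2.7 then gives the upper bound. For $M_y=\operatorname{diag}(e^y,e^{-y},1,\dots,1)$, dominated convergence in (1) shows that $\beta(I,M_y)\to0$ as $y\to\infty$. Hence $\mathrm{AISW}(\delta_I,\delta_{M_y})\to4\sqrt{1+2/d}$.

For the lower bound on $D_*$, let
$$K(X,Y)=\prod_j\cosh(x_j/2)^{-1/2}.$$
This is the inner product of the square roots of the densities of $\mathcal N(0,X)$ and $\mathcal N(0,Y)$, so it is an invariant positive definite kernel (see Sra, 2016). Moreover,
$$16(1-K)\le8\sum_j\log\cosh(x_j/2)\le d_{AI}^2 .$$
Thus $4\sqrt{1-K}$ is admissible, and Theorem 2.6 gives $D_*^2\ge16(1-K)$. The claim follows from $\prod_j\cosh(x_j/2)\ge1+\frac18\sum_jx_j^2$. ∎
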